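# The Price of Layering: Largest Planning Models and Optimal Tracking Certificates for Translation-Invariant Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for planner-tracker architectures usually start from a given planning model and tracking certificate. We ask which certificates exist, how small they can be, and what is lost by relying on one. We treat robots whose internal dynamics apply a bounded input to a chain of $\gamma$ integrators and do not depend on the state of that chain. The internal dynamics may be nonlinear, hybrid, underactuated and disturbed. Up to its boundary, each such robot has a largest trackable set of planning inputs. This set is convex and is determined by the value $h(p)$ of one scalar game per direction $p$. Under explicit recovery assumptions, a margin $\eta$ from its boundary gives a tracking error of order $\eta^{1-3\gamma}$. The error improves to $\eta^{1-2\gamma}$ without disturbances, and to $\eta^{1-3\gamma/2}$ if moreover $\gamma\ge2$ and the tracker has preview. All three exponents are optimal in the worst case. Under the same assumptions, and when the set has interior, planning with Bézier reachable polytopes asymptotically matches every full-order controller if and only if $h$ is convex.

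## I. Introduction

Robots commonly plan on a simple model and leave a feedback layer to make the real machine follow [2]. The layers communicate through a *tracking certificate*, a bound on the error between plan and motion. Csomay-Shanklin and Ames [1] showed that such a certificate reduces constraint satisfaction to linear inequalities on Bézier control points. The resulting *Bézier reachable polytopes* support long-horizon planning on hardware [1], [3]. Their theorem is a soundness statement for a planning model and a certificate supplied by the designer, and they leave a general theory of such hierarchies open.

Certificates can be built from simulation functions [4], Hamilton–Jacobi reachability [5] or learning [6], and they can be composed through contracts [7]. These methods also begin with a chosen planning model. They do not identify the best choice, or compare the layered design with an unrestricted controller for the full robot.

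This paper addresses both questions for robots whose internal dynamics drive a chain of $\gamma$ integrators, such as a hopper on level ground. Theorem 1 identifies the largest planning model of this form. Theorem 2 gives the following worst-case optimal errors for plans that stay a distance $\eta$ inside its input set. The first row assumes that the initial internal state gives only a bounded advantage. The other two assume that any motion can be joined at bounded cost.

| Setting | Optimal error | $\gamma=1$ | $\gamma=2$ | $\gamma=3$ |
|---|---|---|---|---|
| Disturbed, any preview | $\eta^{1-3\gamma}$ | $\eta^{-2}$ | $\eta^{-5}$ | $\eta^{-8}$ |
| Undisturbed, no preview | $\eta^{1-2\gamma}$ | $\eta^{-1}$ | $\eta^{-3}$ | $\eta^{-5}$ |
| Undisturbed, preview $C/\eta$ | $\eta^{1-3\gamma/2}$ for $\gamma\ge2$ | $\eta^{-1}$ | $\eta^{-2}$ | $\eta^{-7/2}$ |

The last row measures the benefit of sending the tracker a curve rather than a current command. Theorem 3 characterizes when layering is asymptotically lossless, and Corollary 1 extends the trackers without preview to nonlinear planning models.

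The closest mathematical work concerns averaging and repeated games. Convex sets of averaged velocities are classical in singularly perturbed control [8], [9], and our $h$ is an effective Hamiltonian [10]. The rates $1/3$ and $1/2$ in Theorem 3 are familiar from homogenization [11], [12]. For $\gamma=1$, the sufficiency part of Theorem 1 is Blackwell's approachability argument [13], which was extended to games with states in [14]. Property 3 is a two-moment version of Burago's cutting argument [15]. Bounding iterated integrals of an input error is also the stability problem of sigma-delta modulation [16]. To our knowledge, the matching upper and lower bounds at every order, and the resulting characterization of lossless layering, are new.

## II. Background

We measure time in tracker periods. The full-order system $\Sigma$ has an *internal state* $z\in\mathcal Z$ and a *planning state* $x=(q,\dot q,\dots,q^{(\gamma-1)})$, with $q\in\mathbb R^m$. For integers $k\ge0$ and $s\in[0,1)$,

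$$z_{k+1}=F(z_k,u_k,w_k),\qquad q^{(\gamma)}(k+s)=\alpha(k+s):=a(z_k,u_k,w_k)(s).\tag{1}$$

The input $u_k$ is chosen from a nonempty set $\mathcal U(z_k)$. The disturbance $w_k$ is then chosen from a nonempty set $\mathcal W(z_k,u_k)$. Each profile $a(z,u,w)$ is measurable in $s$, and we normalize so that $|\alpha|\le1$. Here $|\cdot|$ is the Euclidean norm, with closed unit ball $\mathbb B$.

No regularity is required of $F$ or of these sets. Input limits and internal constraints are encoded in $\mathcal U$ and $\mathcal Z$. An input may be an entire feedback law for the coming period.

A *strategy* chooses $u_k$ from the history of (1). A *motion* is a signal $\alpha$ on $[0,\infty)$ produced from some initial internal state. Integer shifts of motions are motions. We call $\Sigma$ *undisturbed* if every $\mathcal W(z,u)$ is a singleton.

**Example 1.** For a hopper of bounded speed on level ground, take $\gamma=1$ and let $q$ be horizontal position. The internal state contains the velocities, height, attitude, leg, flywheels and contact mode. For a multirotor without drag, take $\gamma=2$ and let $z$ contain the attitude, body rates and rotor speeds.

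The planning model is

$$q_d^{(\gamma)}=u_d(t)\in\mathcal U_d,\tag{2}$$

with measurable input and state $x_d$. We write $e=q-q_d$.

**Definition 1.** A *tracker with preview* $H\in\{0,1,\dots,\infty\}$ is a strategy that may also use $u_d|_{[0,k+H)}$ when choosing $u_k$. It has a *tracking certificate of radius $E$* for $\mathcal U_d$ if

$$x(0)=x_d(0)\quad\Longrightarrow\quad\sup_{t\ge0}|e(t)|\le E$$

for every initial internal state, every reference (2) and every disturbance.

**Problem 1.** Determine which sets $\mathcal U_d$ admit a certificate, how its radius must grow as $\mathcal U_d$ approaches the largest such set, and which tasks are lost by planning through it.

Existence needs no further hypothesis. The quantitative results use one of two recovery assumptions, with a constant $\ell\ge1$. Define the progress that can be guaranteed in direction $p$ from $z$ by

$$V_N(p,z)=\sup_{\text{strategies}}\ \inf_{\text{disturbances}}\ \int_0^Np\cdot\alpha\,dt .$$

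**Assumption 1 (Bounded Head Start).** For all $N,z,z'$ and unit $p$, we have $|V_N(p,z)-V_N(p,z')|\le\ell$.

**Assumption 2 (Joining).** The system is undisturbed. For every motion $\alpha$ and every $z$, some motion $\alpha'$ starting from $z$ satisfies $\int_0^\infty|\alpha'-\alpha|\,dt\le\ell$.

Assumption 2 implies Assumption 1. An undisturbed system satisfies it if any internal state can be steered to any other in a fixed number of periods.

Unless stated otherwise, $c,C,C_i>0$ depend only on $m,\gamma,\ell$.

## III. Sustainable Rates

Let $V_N(p)=\inf_zV_N(p,z)$.

**Property 1 (Long-Run Value).** The limit $h(p)=\lim_NV_N(p)/N$ exists uniformly on the unit sphere, and $V_N(p)\le Nh(p)$.

*Proof.* Concatenating strategies gives $V_{N+M}\ge V_N+V_M$. Fekete's lemma gives the limit and the inequality. Convergence is uniform because each $V_N/N$ is $1$-Lipschitz in $p$. ∎

The function $h$ is positively homogeneous. Define the set of *sustainable rates*, and its subset with margin $\eta$, by

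$$K=\{v:\ p\cdot v\le h(p)\ \text{for all }p\},\qquad K_\eta=\{v:\ v+\eta\mathbb B\subset K\}.$$

Both are compact convex subsets of $\mathbb B$, possibly empty. The function $h$ is convex exactly when it is the support function of $K$. If $K$ contains a ball of radius $r\ge\eta$, shrinking $K$ toward the center of that ball gives

$$\operatorname{dist}(v,K_\eta)\le2\eta/r\qquad(v\in K).\tag{3}$$

**Property 2 (Bounded Deviation).** Under Assumption 1,

$$|V_N(p,z)-Nh(p)|\le\ell\qquad(|p|=1).\tag{4}$$

Under Assumption 2, $h$ is convex and every motion satisfies $\int_0^N\alpha\in NK+\ell\mathbb B$. Moreover, for every $N$, the set $K$ lies in the closed convex hull of the means $N^{-1}\int_0^N\alpha$ of motions.

*Proof.* The sequence $\overline V_N(p)=\sup_zV_N(p,z)$ is subadditive, since the disturbance can oppose a strategy on two consecutive intervals separately. Hence $V_N\le Nh\le\overline V_N$. Assumption 1 gives $\overline V_N\le V_N+\ell$ on the unit sphere, which proves (4).

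Without disturbances, $\overline V_N$ is the support function of the set of all integrals $\int_0^N\alpha$. Thus $h=\lim\overline V_N/N$ is convex. The two inclusions follow from $Nh\le\overline V_N\le Nh+\ell|p|$. ∎

The next property is the main tool for undisturbed robots. Its constant does not grow with the horizon.

**Property 3 (Moment Matching).** Under Assumption 2, there is $C_0$ such that for every $v\in K$, integer $N\ge1$ and $z\in\mathcal Z$, some motion from $z$ satisfies

$$\Big|\int_0^N(\alpha-v)\,dt\Big|\le C_0,\qquad\Big|\int_0^N\frac tN(\alpha-v)\,dt\Big|\le C_0 .$$

*Proof.* For a signal $\beta$, put $M(\beta)=\big(\int_0^N\beta,\ \int_0^N(t/N)\beta\big)\in\mathbb R^{2m}$.

We first approximate $M(v)$ by a mixture of motions. Given a motion $\alpha$ and an integer $L$, let

$$\bar\alpha(t)=\frac1L\sum_{k=0}^{L-1}\alpha(t+k).$$

This is a convex combination of motions, and $|\bar\alpha(t+1)-\bar\alpha(t)|\le2/L$. On $[0,N]$ it is therefore within $2N/L$ of the periodic extension $\pi$ of $\bar\alpha|_{[0,1)}$. The mean of $\pi$ is $\bar v=L^{-1}\int_0^L\alpha$, and

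$$|M(\pi)-M(\bar v)|=\Big|\int_0^1s\,(\pi(s)-\bar v)\,ds\Big|\le1.$$

By Property 2, convex combinations of these means approximate $v$ arbitrarily well. Taking $L$ large and applying Carathéodory's theorem, we obtain motions $\alpha_1,\dots,\alpha_{2m+1}$ and convex weights $\lambda_i$ with

$$\Big|\sum_i\lambda_iM(\alpha_i)-M(v)\Big|\le2.$$

Next we replace mixing by switching. Stromquist and Woodall [17] proved that for $d$ nonatomic probability measures on an interval and $\lambda\in[0,1]$, some union $S$ of at most $d$ intervals has measure $\lambda$ under each.

Let $\beta,\beta'$ be signals bounded by one, and let $\phi_1,\dots,\phi_{2m}$ be the integrands of $M(\beta-\beta')$. Apply the theorem to the positive densities $1$ and $3+\phi_i$, after normalization. The signal equal to $\beta$ on $S$ and to $\beta'$ elsewhere then has moments exactly $\lambda M(\beta)+(1-\lambda)M(\beta')$.

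After $2m$ such merges, we have a signal with moments $\sum_i\lambda_iM(\alpha_i)$ that switches among the $\alpha_i$ only $O(m^2)$ times. Round the switching times to integers. At time zero and at each switch, use Assumption 2 to join the required shifted motion. These changes total $O(m^2\ell)$ in $L^1$, which proves the claim. ∎

**Property 4 (Persistent Error).** Suppose $p$ is a unit vector and $p\cdot e^{(\gamma-1)}\le-A<0$ on an interval of length $S$. Then $\sup|e|\ge cAS^{\gamma-1}$.

*Proof.* The $(\gamma-1)$st forward difference of $e$ with step $\sigma=S/\gamma$ has norm at most $2^{\gamma-1}\sup|e|$. It equals $\sigma^{\gamma-1}$ times a weighted average of $e^{(\gamma-1)}$ over the interval. ∎

We also use the Landau–Kolmogorov inequality: if $e$ and $e^{(\gamma)}$ are bounded on a half-line, so are all intermediate derivatives.

## IV. Tracking Certificates

This section proves the following two statements, apart from the lower bounds, which are in Section VI.

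**Theorem 1 (Largest Planning Model).** Let $\Sigma$ be any system (1).

1. If $\mathcal U_d$ has a tracking certificate, even with unlimited preview, then $\mathcal U_d\subset K$.
2. Every compact $\mathcal U_d\subset\operatorname{int}K$ has a tracking certificate without preview.

**Theorem 2 (Optimal Radius).** Let $0<\eta\le1$ and $\mathcal U_d=K_\eta\ne\emptyset$.

- **(a)** Under Assumption 1, radius $C\eta^{1-3\gamma}$ is achievable without preview.
- **(b)** Under Assumption 2, radius $C\eta^{1-2\gamma}$ is achievable without preview.
- **(c)** Under Assumption 2 with $\gamma\ge2$, radius $C\eta^{1-3\gamma/2}$ is achievable with preview at most $C/\eta$.

For each part, there is a fixed system with $m=2$ satisfying its hypothesis for which the bound is optimal up to a constant, for all small $\eta$. The lower bounds in (a) and (c) allow unlimited preview. The lower bound in (b) allows preview $c/\eta$, and unlimited preview if $\gamma=1$.

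We begin by reducing the number of integrators. A tracker *of order $s$* is a tracker for the same internal dynamics with $\gamma$ replaced by $s$. Its radius bounds the $s$-fold integral of the difference between $\alpha$ and the commanded input.

**Lemma 1.** Let $s\le\gamma$ and $\mathcal U_d+\rho\mathbb B\subset\mathcal U'$, with $\rho>0$. Suppose $\mathcal U'$ has a tracker of order $s$ with radius $R>0$ and finite preview $H$. Then $\mathcal U_d$ has a tracker of order $\gamma$ with preview $H$ and

$$|e^{(j)}|\le CR\,\tau^{\gamma-s-j}\quad(0\le j\le\gamma-s),\qquad\tau=(R/\rho)^{1/s}+H .$$

*Proof.* Assume $s<\gamma$, since otherwise there is nothing to prove. Give the tracker of order $s$ the command

$$\tilde u(t)=u_d(t)+\nu(t-H),\qquad|\nu|\le\rho,$$

where $\nu=0$ at negative times. Let $y$ and $d$ be the $s$-fold integrals of $\nu$ and $\alpha-\tilde u$. Then $|d|\le R$ and

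$$e^{(\gamma-s)}=y+b,\qquad b(t)=d(t)+y(t-H)-y(t).$$

Put $\sigma=\Lambda\tau$ for a large constant $\Lambda$, and define

$$\xi_j=\sigma^{j+s-\gamma}e^{(j)}\quad(0\le j<\gamma-s),\qquad\xi_{\gamma-s+i}=\sigma^iy^{(i)}\quad(0\le i<s).$$

In the time $t/\sigma$, these variables form an integrator chain with input $\sigma^s\nu$. The term $b$ is added to the equation for $\xi_{\gamma-s-1}$.

Choose $\nu$ as the projection onto $\rho\mathbb B$ of

$$-\sigma^{-s}\sum_{j<\gamma}\binom\gamma j\xi_j .$$

At time $k$, this determines $\tilde u$ on $[0,k+H)$, as the inner tracker requires.

Until the projection first becomes active, the chain is linear, starts at zero, and has all poles at $-1$. On any such bounded time interval,

$$\sup|\xi|\le C\sup|b|,\qquad\sup|\dot y|\le C\sigma^{-1}\sup|b|.$$

Thus $\sup|b|\le R+C(H/\sigma)\sup|b|$. For large $\Lambda$ this gives $\sup|b|\le2R$, and the unprojected correction has norm at most $CR\sigma^{-s}\le\rho/2$. The projection therefore never becomes active, and $|\xi|\le CR$ for all time. ∎

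The next three lemmas build trackers of low order. In each, *block $j$* is the interval $[jN,(j+1)N)$ and $\tilde u$ is the command.

**Lemma 2.** Let $\mathcal U'\subset\mathbb B$. Suppose $V_N(p)\ge N(p\cdot v+2\rho)$ for all unit $p$ and all $v\in\mathcal U'$. Then $\mathcal U'$ has a tracker of order one without preview and with radius $2N/\rho+4N$.

*Proof.* We follow Blackwell [13]. Let $D_j=\int_0^{jN}(\alpha-\tilde u)$ and $p=-D_j/|D_j|$, taking any unit $p$ if $D_j=0$. On block $j$, use a strategy that guarantees progress $V_N(p)-\rho N$ in direction $p$.

Whatever the command, $p\cdot(D_{j+1}-D_j)\ge\rho N$ and $|D_{j+1}-D_j|\le2N$. Hence

$$|D_{j+1}|^2\le|D_j|^2-2\rho N|D_j|+4N^2 .$$

The norm cannot increase once it reaches $2N/\rho$, so $|D_j|\le2N/\rho+2N$. The error changes by at most $2N$ within a block. ∎

**Lemma 3.** Under Assumption 2, any nonempty $K_\rho$ with $0<\rho\le1$ has a tracker of order one without preview and with radius $C/\rho$.

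*Proof.* Take $N=\lceil C_0/\rho\rceil$. Let $v_j\in K_\rho$ be the mean command on block $j$, and fix any $v_{-1}\in K_\rho$. Define

$$S_j=\int_0^{jN}\alpha-N\sum_{i=0}^{j-1}v_{i-1}.$$

On block $j$, apply Property 3 with $v=v_{j-1}-S_j/N$. If $|S_j|\le C_0$, then $v\in K$. Also, $S_{j+1}$ is the integral of $\alpha-v$ over the block, so $|S_{j+1}|\le C_0$.

The error at time $jN$ is $S_j+N(v_{-1}-v_{j-1})$. It is therefore at most $C_0+4N$ at all times. ∎

**Lemma 4.** Under Assumption 2, any nonempty $K_\rho$ with $0<\rho\le1$ has a tracker of order two with preview at most $C/\rho$ and radius $C/\rho^2$.

*Proof.* We first replace the reference by Schoenberg's quadratic spline approximation [18]. Let $\ddot Q=\tilde u$ with zero initial data, and extend $Q$ evenly to negative times. Put

$$Q_j=Q\big((j+\tfrac12)N\big),\qquad v_j=\frac{Q_{j+1}-2Q_j+Q_{j-1}}{N^2}.$$

Each $v_j$ is a weighted average of commands, so $v_j\in K_\rho$. With preview $2N$, it is known at the start of block $j$.

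Let $\widetilde Q$ have zero initial data and second derivative $v_j$ on block $j$. Since $Q_{-1}=Q_0$, summation gives

$$\dot{\widetilde Q}(jN)=\frac{Q_j-Q_{j-1}}N,\qquad\widetilde Q(jN)=\frac{Q_j+Q_{j-1}}2-Q_0 .$$

These differ from $\dot Q(jN)$ and $Q(jN)$ by at most $N/4$ and $N^2/4$. Thus $|\widetilde Q-Q|\le2N^2$ everywhere.

It remains to track $\widetilde Q$. Let $\zeta$ be the double integral of $\alpha$ minus $\widetilde Q$, and set $A_j=\zeta(jN)/N$ and $S_j=\dot\zeta(jN)$. On block $j$, apply Property 3 with

$$v=v_j-\frac{A_j+\frac32S_j}N .$$

As long as $v\in K$,

$$\begin{pmatrix}A_{j+1}\\S_{j+1}\end{pmatrix}=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}\begin{pmatrix}A_j\\S_j\end{pmatrix}+\chi_j,\qquad|\chi_j|\le3C_0 .$$

The matrix squares to zero, so $A_j$ and $S_j$ are bounded independently of $j$ and $N$. Taking $N=\lceil C/\rho\rceil$ keeps $v\in K$ by induction. Within each block $|\zeta|\le CN^2$, which completes the proof. ∎

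*Proof of Theorem 1.* Suppose $\mathcal U_d$ has a certificate, and apply its tracker to a constant input $v\in\mathcal U_d$. By the Landau–Kolmogorov inequality, $e^{(\gamma-1)}(N)=\int_0^N(\alpha-v)$ is bounded uniformly in $N$, the initial internal state and the disturbance. Hence $V_N(p)\ge Np\cdot v-O(1)$ for every $p$, and $v\in K$.

Conversely, choose $\rho>0$ with $\mathcal U_d\subset K_{4\rho}$. By Property 1, some $N$ satisfies $V_N\ge N(h-\rho)$ on the unit sphere. Apply Lemma 2 to $K_{3\rho}$, and then Lemma 1. ∎

*Proof of the upper bounds in Theorem 2.* For (a), repeat the last construction with $\rho=\eta/4$. By (4), we may take $N=\lceil2\ell/\rho\rceil$. Then $R=O(\eta^{-2})$ and $\tau=O(\eta^{-3})$.

For (b), use Lemmas 3 and 1 with $\rho=\eta/2$. Then $R=O(\eta^{-1})$ and $\tau=O(\eta^{-2})$. Writing $\kappa=3$ in case (a) and $\kappa=2$ in case (b), we obtain

$$|e^{(j)}|\le C\eta^{1-\kappa(\gamma-j)}\qquad(0\le j<\gamma).\tag{5}$$

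For (c), use Lemma 4 with $\rho=\eta/2$ and Lemma 1 with $s=2$. Now $R=O(\eta^{-2})$ and $\tau=O(\eta^{-3/2})$, so $|e|\le C\eta^{-2-3(\gamma-2)/2}=C\eta^{1-3\gamma/2}$. ∎

## V. Bézier Reachable Polytopes

We now compare the layered design with arbitrary strategies for $\Sigma$. Let Assumption 1 hold with $\kappa=3$, or Assumption 2 with $\kappa=2$. Suppose $K$ contains a ball of radius $r>0$, on which constants may now depend.

Take a horizon $T=n^\kappa$, where $n\ge2/r$ is an integer. The norm adapted to this horizon is

$$\|x\|_T=\max_{0\le j<\gamma}T^{j-\gamma}\|q^{(j)}\|_\infty .$$

A *task* consists of an initial state with $\|x_0\|_T\le1$, a constraint set $\mathcal C$ and a goal $\mathcal G$. Neither set need be convex. A strategy solves it *with clearance $\varepsilon$* if, for every disturbance, the $\varepsilon$-ball about $x(t)$ lies in $\mathcal C$ for $t\le T$, and the $\varepsilon$-ball about $x(T)$ lies in $\mathcal G$.

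Set $\eta=1/n$. Dudley's theorem [19] encloses any compact convex subset of $\mathbb B$ in a polytope within distance $\eta$ that has $O(\eta^{-(m-1)/2})$ facets. We thus obtain a polytope $P$ with $K_{2\eta}\subset P\subset K_\eta$. By (5), references with inputs in $P$ are tracked with $\|x-x_d\|_T\le C_1/n$.

As in [1], we impose constraints on control points. Consider splines of $n$ equal Bézier segments, of any order at least $\gamma$, with continuous state and $x_d(0)=x_0$. The decision layer selects boxes $X_1,\dots,X_n\subset\mathcal C$ with $X_n\subset\mathcal G$. We require that:

- the control points of $q_d^{(\gamma)}$ lie in $P$;
- the $C_1/n$-ball about each state control point of segment $i$ lies in $X_i$.

These conditions are linear inequalities

$$\mathbf F\vec{\mathbf p}\le\mathbf G\tag{6}$$

in the stacked control points. By the convex hull property, tracking any solution of (6) solves the task. The next theorem gives the converse.

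**Theorem 3 (Lossless Layering).** Under the hypotheses of this section:

1. Suppose $h$ is convex, as it always is under Assumption 2. If any strategy solves a task with clearance $CT^{-1/\kappa}$, then (6) is feasible for some choice of boxes.
2. Suppose $h$ is not convex. Then there is $\varepsilon>0$ such that, for every large $T$, some task is solvable with clearance $\varepsilon$, but no planning model (2) with a tracking certificate has a reference reaching its goal.

*Proof.* For the first part, fix a strategy and let $S=T/n$ be the segment length. We claim that some disturbance and some signal $v(t)\in K$ satisfy

$$\Big|\int_0^t(\alpha-v)\Big|\le CS\qquad(0\le t\le T).\tag{7}$$

If $\kappa=2$, then $S=n$. By Property 2, each segment admits a constant $v\in K$ whose integral error over the segment is at most $\ell$. The total error is at most $n\ell+2S$.

If $\kappa=3$, use $n^2$ blocks of length $n$. Let $D_j$ be the error at the start of block $j$, and let $p$ be its direction (arbitrary if $D_j=0$). Convexity of $h$ gives $v\in K$ with $p\cdot v=h(p)$. By (4), some disturbance holds the progress on this block to at most $nh(p)+\ell+1$. Therefore

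$$|D_{j+1}|^2\le|D_j|^2+2(\ell+1)|D_j|+4n^2 .$$

For $D=\max_j|D_j|$, summation gives $D^2\le2(\ell+1)n^2D+4n^4$. Hence $D\le Cn^2=CS$, proving (7).

On each segment, let $u_d$ be the point of $P$ nearest to the mean of $v$. By (3), it is within $C/n$ of that mean. Thus (7) also holds with $u_d$ in place of $v$, and integration gives $\|x-x_d\|_T\le C/n$.

The resulting $q_d$ is a spline of degree at most $\gamma$, and the control points of its $\gamma$th derivative lie in $P$. Since $\|x_0\|_T\le1$, we have $|q_d^{(j)}|\le CT^{\gamma-j}$ for $j\le\gamma$. Expand $x_d$ in powers of $t/S$ at the start of a segment. The nonconstant coefficients have total norm at most $C/n$, and the Bernstein coefficients of each power lie in $[0,1]$.

Every state control point of segment $i$ is therefore within $C_2/n$ of $x(iS)$. Take $X_i$ to be the box of radius $(C_1+C_2)/n$ about $x(iS)$. The clearance places these boxes in $\mathcal C$ and the last one in $\mathcal G$, so (6) is feasible.

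For the second part, $h$ is not the support function of $K$. Choose a unit $p$ and a number $b$ with

$$\max_{v\in K}p\cdot v<b<h(p).$$

Let $x_0=0$, impose no state constraint, and set $\mathcal G=\{x:p\cdot q^{(\gamma-1)}\ge bT\}$. By Property 1, this task is solvable with a fixed positive clearance for large $T$. By Theorem 1, a certified planning model has inputs in $K$, so its references miss $\mathcal G$. ∎

**Example 2.** Let $\alpha=u+w$ in the plane, with $|u|\le2/3$ and $w\in[-1/3,1/3]\times\{0\}$. Then $h(p)=(2|p|-|p_1|)/3$ is not convex, and $K$ is the Pontryagin difference of the two sets. The robot can guarantee speed $2/3$ along the second axis. No certified planning model exceeds $1/\sqrt3$ in that direction.

### A. Nonlinear Planning Models

Now let the tracker period be $\delta$, and let the profile depend on the planning state:

$$q^{(\gamma)}(t)=a\big(x(t);z_k,u_k,w_k\big)(t/\delta-k),\qquad k\delta\le t<(k+1)\delta .$$

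Assume that $|a|\le1$ and that $a$ is $L$-Lipschitz in $x$. The internal dynamics remain independent of $x$. Freezing $x$ gives a system (1), with value $h(x,p)$ and sustainable rates $K(x)$. For a profile $f_d(x)+g_d(x)\alpha$ with $g_d$ invertible, $K(x)=f_d(x)+g_d(x)K$, which is the form of planning model used in [1].

**Corollary 1.** Suppose all frozen systems satisfy Assumption 1 ($\kappa=3$), or all satisfy Assumption 2 ($\kappa=2$), with the same $\ell$. Let $0<\eta\le1$ and $\delta\le c\eta^\kappa$. Then a tracker without preview follows every reference satisfying

$$|\dot x_d|\le L,\qquad q_d^{(\gamma)}(t)\in K_\eta(x_d(t)),$$

from $x(0)=x_d(0)$, with $|e|\le C\delta^\gamma\eta^{1-\kappa\gamma}$. Here $c$ and $C$ also depend on $L$.

*Proof.* Temporarily replace $x(t)$, as an argument of $a$, by its projection onto the ball of radius $\beta\eta$ about $x_d(t)$. Measure time in units of $\delta$ and error in units of $\delta^\gamma$.

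Run Lemma 2 or 3 with half the margin used in Theorem 2. On each block, use the system frozen at the value $\bar x$ of $x_d$ at the start of that block. Blocks have $N=O(1/\eta)$ periods. Thus, over the current and preceding blocks, both $x_d$ and the argument of $a$ stay within $O((\beta+c)\eta)$ of $\bar x$.

Since $h(x,p)$ is $L$-Lipschitz in $x$ for unit $p$, small $\beta$ and $c$ ensure that the commands retain half their margin in $K(\bar x)$. They also ensure that freezing changes the integral of $\alpha$ over a block by at most one. In Lemma 2, where $\rho N\ge2$, this replaces the gain $\rho N$ by $\rho N/2$. In Lemma 3, it replaces $C_0$ by $C_0+1$.

The proof of Lemma 1 uses only the resulting bound on $d$ and the margin available to $\nu$. Hence (5) holds with constants independent of $\beta$ and $c$. In the original units,

$$|e^{(j)}|\le C\eta\,(\delta\eta^{-\kappa})^{\gamma-j}\le Cc\eta\qquad(j<\gamma).$$

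Choosing $c$ small relative to $\beta$ makes the projection inactive, so the bound holds for the original system. ∎

## VI. Lower Bounds

Throughout this section, $d(t)=e^{(\gamma-1)}(t)=\int_0^t(\alpha-u_d)$.

### A. A Bound for Each Undisturbed Robot

Once a robot falls behind, the planner can keep it behind for a long time.

**Lemma 5.** Let Assumption 2 hold, and let $K$ contain a ball of radius $r\ge\eta$. Consider a tracker for $K_\eta$ with finite preview $H$. Suppose some reference produces $|d(t_0)|\ge R\ge4(\ell+2H+2)$ at an integer time $t_0$. Then the radius of the tracker is at least $cR(rR/\eta)^{\gamma-1}$.

*Proof.* Put $p=-d(t_0)/|d(t_0)|$. By (3) and the convexity of $h$, some $v\in K_\eta$ has $p\cdot v\ge h(p)-2\eta/r$. Change the reference input to $v$ from time $t_0+H$ onward. This does not affect the motion before $t_0$.

Property 2 gives, for $t\ge t_0$,

$$p\cdot d(t)\le-R+2H+\ell+2+2\eta(t-t_0)/r .$$

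The right side is at most $-R/2$ for a duration $rR/(8\eta)$. Apply Property 4. ∎

Let $E_\gamma(\eta)$ be the infimum of the radii of trackers of order $\gamma$ for $K_\eta$ without preview. The first-order radius controls all higher orders, for each individual robot.

**Corollary 2.** Let Assumption 2 hold, and let $K$ contain a ball of radius $r\ge\eta$. If $E_1(\eta)\ge8(\ell+2)$, then

$$c\,r^{\gamma-1}\frac{E_1(\eta)^\gamma}{\eta^{\gamma-1}}\le E_\gamma(\eta)\le C\,\frac{E_1(\eta/2)^\gamma}{\eta^{\gamma-1}} .$$

*Proof.* The upper bound is Lemma 1. Any tracker of order $\gamma$ can also be used at order one. Some initial internal state and reference must therefore give $|d|\ge E_1(\eta)-3\ge E_1(\eta)/2$ at an integer time. Apply Lemma 5. ∎

### B. Three Gait Libraries

We finish the proof of Theorem 2 using simple maneuver automata [20]. The internal state is a *gait*. In each period, the robot either executes its gait or selects any gait while producing $\alpha=0$. All three examples satisfy Assumption 1. The two undisturbed ones satisfy Assumption 2 with $\ell=1$. We take $\eta\le1/50$ and write $\mathbf e_1,\mathbf e_2$ for the coordinate vectors.

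*Proof of the lower bound in (b).* Let the gaits produce $\pm\mathbf e_1$ and $\pm\mathbf e_2$, in the spirit of Hedlund's example [21]. Then $K=\{v:|v_1|+|v_2|\le1\}$. We claim that every motion satisfies

$$\sup_t\Big|\int_0^t(\alpha-v)\Big|>\frac1{32\eta}\qquad\text{whenever }\ \big\|v-(\tfrac12,\tfrac12)\big\|_\infty\le\eta .\tag{8}$$

Assume the supremum is finite. Call a period *wasted* unless it executes $\mathbf e_1$ or $\mathbf e_2$. The sum $\alpha_1+\alpha_2$ is at most zero in wasted periods and equals one otherwise. Wasted periods therefore have upper density at most $2\eta$.

It follows that some run of at least $1/(4\eta)$ consecutive periods contains no wasted period. The gait is constant on this run, so one coordinate of the integral changes by at least $(1/2-\eta)/(4\eta)>1/(16\eta)$. This proves (8).

The constant reference $v=(1/2-\eta)(1,1)$ lies in $K_\eta$. For $\gamma=1$, (8) is the required bound at any preview. For general $\gamma$, small $\eta$ and $H\le c/\eta$, Lemma 5 with $R=1/(32\eta)$ gives $E\ge c\eta^{1-2\gamma}$. ∎

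*Proof of the lower bound in (c).* Let every unit vector be a gait, so that $K=\mathbb B$. Set

$$N=\lfloor1/(50\eta)\rfloor,\qquad\omega=N^{-3/2},\qquad p(t)=(\cos\omega t,\sin\omega t),\qquad u_d=(1-\eta)p .$$

On a block containing a gait selection, $\int(1-p\cdot\alpha)\ge1$. On any other block, $\alpha$ is constant. Since $\omega N\le1$,

$$\int(1-p\cdot\alpha)\ge N-\frac2\omega\sin\frac{\omega N}2\ge\frac{\omega^2N^3}{25}=\frac1{25}.$$

The mean of $p\cdot e^{(\gamma)}$ on every block is thus at most $\eta-1/(25N)\le-\eta$.

Suppose $|e|\le E$, and integrate by parts $\gamma$ times over a growing number of blocks. The boundary terms stay bounded, and $|p^{(\gamma)}|=\omega^\gamma$. Hence $\eta\le\omega^\gamma E$, which gives $E\ge c\eta^{1-3\gamma/2}$. ∎

*Proof of the lower bound in (a).* Keep the gaits $-\mathbf e_1$ and $\pm\mathbf e_2$. Replace $\mathbf e_1$ by a family of disturbed gaits, indexed by $\theta\in[-1,1]$, that produce

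$$\alpha=(1+\theta w,\ w),\qquad|w|\le1 .$$

Dividing all lengths by $3$ restores $|\alpha|\le1$ and changes only constants.

If $p_1\ge|p_2|$ and $p\ne0$, the gait $\theta=-p_2/p_1$ guarantees progress at rate $p_1$. In other directions, an undisturbed gait guarantees rate $\|p\|_\infty$. The disturbance $w=0$ prevents anything better. Thus $h(p)=\|p\|_\infty$, and $K$ is the same diamond as in (b).

Take the constant reference $u_d=(1-2\eta,0)\in K_\eta$. Write $d=(X,Y)$, and define

$$R=\frac1{16\eta^2},\qquad\Phi=X-\frac{Y^2}{2R}.$$

Until $|Y|\ge R/2$ or $X\le-R$ at an integer time, let the disturbance play $w=\operatorname{sign}(Y/R-\theta)$, with $\operatorname{sign}0=1$.

A period in gait $\theta$ changes $\Phi$ by

$$2\eta-|Y/R-\theta|-\frac1{2R}$$

and increases $|Y/R-\theta|$ by $1/R$. A run of $k$ such periods therefore increases $\Phi$ by at most

$$2\eta k-\frac{k^2}{2R}\le2\eta^2R=\frac18 .$$

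Every other period changes $\Phi$ by at most $2\eta-1+|Y|/R\le-1/4$. Distinct runs are separated by such a period. After $J$ of these other periods, we have $\Phi\le(1-J)/8$.

Runs have bounded length, because $Y$ moves monotonically at unit speed during each. If the process never stopped, $J$ would tend to infinity and $X$ to $-\infty$. Hence it stops.

At that time, $X-|Y|\le-R/4$. This is immediate if $X\le-R$. Otherwise $R/2\le|Y|\le R$, and

$$X-|Y|\le\frac18+\frac{Y^2}{2R}-|Y|\le\frac18-\frac{3R}8\le-\frac R4 .$$

Thus one of $X\pm Y$ is at most $-R/4$. From then on, let $w=0$. Now $\alpha\in K$, so this quantity grows at rate at most $2\eta$. It stays below $-R/8$ for a duration $R/(16\eta)$. Property 4 gives

$$E\ge cR(R/\eta)^{\gamma-1}\ge c'\eta^{1-3\gamma}.$$

The reference is constant, so preview is of no help. ∎

**Remark 1.** The clearance $T^{-1/2}$ in Theorem 3 is optimal in the worst case. Use the library from (b) with $\gamma=1$ and $x_0=0$. Let the goal be the box of half-width $\varepsilon T$ about $(T/2,T/2)$, with $\varepsilon\le1/50$. The robot reaches it with clearance $\varepsilon-O(1/T)$ using two gait selections.

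Suppose a plan for any input set $\mathcal U_d$ ends with its certified ball inside this goal. Then $E\le\varepsilon T$, and the mean input is within $\varepsilon$ of $(1/2,1/2)$ in each coordinate. Compress that input to unit duration and repeat it. The new reference stays within $2$ of the line with the same mean, so (8) gives $E+2\ge1/(32\varepsilon)$. Hence $\varepsilon\ge cT^{-1/2}$.

## VII. Conclusion

For robots of the form (1), the scalar values $h(p)$ determine the largest trackable integrator model, up to its boundary. Under the recovery assumptions, we found the optimal worst-case growth of the tracking radius at every order. When $K$ also has interior, convexity of $h$ decides whether Bézier reachable polytopes asymptotically recover the capability of the full robot.

The results require internal dynamics that do not depend on the planning state. The trackers are built from finite-horizon games and steering problems, whose computational cost we have not bounded. We also have not shown that the clearance $T^{-1/3}$ for disturbed robots is optimal.

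## References

[1] N. Csomay-Shanklin and A. D. Ames, "Bézier reachable polytopes: Efficient certificates for robust motion planning with layered architectures," arXiv:2411.13506, 2024.

[2] N. Matni, A. D. Ames, and J. C. Doyle, "A quantitative framework for layered multirate control: Toward a theory of control architecture," *IEEE Control Systems Magazine*, vol. 44, no. 3, 2024.

[3] N. Csomay-Shanklin, W. D. Compton, and A. D. Ames, "Dynamically feasible path planning in cluttered environments via reachable Bézier polytopes," arXiv:2411.13507, 2024.

[4] A. Girard and G. J. Pappas, "Hierarchical control system design using approximate simulation," *Automatica*, vol. 45, 2009.

[5] S. L. Herbert, M. Chen, S. Han, S. Bansal, J. F. Fisac, and C. J. Tomlin, "FaSTrack: A modular framework for fast and guaranteed safe motion planning," *Proc. IEEE CDC*, 2017.

[6] W. Li, V. Kurtz, P. J. Antsaklis, and H. Lin, "Certified hierarchical planning and tracking: A learning-based approach," arXiv:2611.16982, 2026.

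[7] Y. Takayama, A. Iovine, B. Besselink, G. Sandou, and A. Saoud, "Safety by invariance, liveness through refinement: Heterogeneous contract framework for co-design of layered control," arXiv:2605.04222, 2026.

[8] V. Gaitsgory, "Suboptimization of singularly perturbed control systems," *SIAM J. Control Optim.*, vol. 30, 1992.

[9] G. Grammel, "Averaging of singularly perturbed systems," *Nonlinear Analysis*, vol. 28, 1997.

[10] O. Alvarez and M. Bardi, "Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations," *Mem. Amer. Math. Soc.*, vol. 204, 2010.

[11] I. Capuzzo-Dolcetta and H. Ishii, "On the rate of convergence in homogenization of Hamilton–Jacobi equations," *Indiana Univ. Math. J.*, vol. 50, 2001.

[12] Y. Han and J. Jang, "Rate of convergence in periodic homogenization for convex Hamilton–Jacobi equations with multiscales," *Nonlinearity*, vol. 36, 2023.

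[13] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[14] N. Shimkin and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers," *IEEE Trans. Automat. Control*, vol. 38, 1993.

[15] D. Burago, "Periodic metrics," *Advances in Soviet Mathematics*, vol. 9, 1992.

[16] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. of Math.*, vol. 158, 2003.

[17] W. Stromquist and D. R. Woodall, "Sets on which several measures agree," *J. Math. Anal. Appl.*, vol. 108, 1985.

[18] C. de Boor, *A Practical Guide to Splines*, Springer, 1978.

[19] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[20] E. Frazzoli, M. A. Dahleh, and E. Feron, "Maneuver-based motion planning for nonlinear systems with symmetries," *IEEE Trans. Robotics*, vol. 21, 2005.

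[21] G. A. Hedlund, "Geodesics on a two-dimensional Riemannian manifold with periodic coefficients," *Ann. of Math.*, vol. 33, 1932.
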